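\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\textup{Err}}

\title{Selective inference after threshold p-hacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A p-value that is published only when it is below $\alpha$ can be corrected by dividing it by $\alpha$. \citet{Sood} suggested that this correction should also withstand p-hacking. We prove that it does when the analyst works through a list of analyses, in an order that does not depend on the data, and reports the first significant one. The reader need not know the list. For two-sided $z$-tests and $\chi^2$-tests built from jointly Gaussian null statistics, the correction is valid under every correlation structure. Our main result removes Gaussianity. For two-sided $t$-tests on independent observations satisfying a uniform Lindeberg condition, the correction is asymptotically valid at every level up to $0.15$, with no restriction on the number of analyses or on their dependence. Finally, for jointly Gaussian estimates with known variances and arbitrary means and correlations, the corrected lower confidence bound with nominal error $u$ misses with probability at most $u\log(e/u)$. Its worst-case error has exact order $u\sqrt{\log(1/u)/\log\log(1/u)}$ as $u\to0$.
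\end{abstract}

\section{Introduction}

Conditional selective inference corrects a p-value for the process that selected it. Typically this requires knowing the process. The reader of a scientific article rarely does: they see one significant result, and not the outcomes, subgroups and specifications that were tried before it.

In this paper we show that, for a standard model of p-hacking, the reader can do without this information. The correction designed for a single test remains valid after a hidden search of any length through dependent two-sided Gaussian tests. At conventional levels it remains asymptotically valid for $t$-tests, even when there are far too many of them for a joint normal approximation to hold.

\subsection{Motivation}

\citet{Sood} calls a p-value \emph{selectively dominant} if, under the null and after any selection, it stochastically dominates a uniform variable selected in the same way. A non-decreasing null density is sufficient. If such a p-value is published exactly when $p\le\alpha$, then $p/\alpha$ is valid given publication. A reader can therefore test at level $\alpha$ by asking whether $p\le\alpha^2$.

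Now suppose that the analyst does not abandon an insignificant study, but tries other analyses until one succeeds. Section 2.3 of \citet{Sood} proposes that the $\alpha^2$ rule should still work, and Section 5.1 relies on this to reanalyze published psychology experiments. The support offered is the empirical finding that p-hacked null p-values pile up near $\alpha$ \citep{Simonsohn}. The same premise underlies the widely used p-curve method.

There is reason for doubt. The reported test is selected on the event that all earlier tests failed, and this event depends on an unknown number of statistics with unknown dependence. Marginal validity of the p-values is not enough. If $1/\alpha$ uniform p-values fall in $(\alpha^2,\alpha]$ on a common event and below $\alpha^2$ on disjoint events, then more than half of the published results pass the $\alpha^2$ rule. Nor is a Gaussian analysis enough, since the number of available specifications can dwarf the sample size, and truncated Gaussian pivots can fail in high dimensions \citep{TRTW}.

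\subsection{Our contributions}

Throughout, the analyst's list is fixed independently of the data and the first significant result is reported. \Cref{exm:adaptive} shows that the first of these assumptions cannot simply be dropped. We write $\alpha$ for the analyst's threshold and $u$ for the reader's level.

\medskip
\noindent\textbf{Gaussian tests} (\Cref{sec:gauss})\textbf{:} For two-sided $z$-tests and $\chi^2$-tests with jointly Gaussian null statistics, rejecting when $p\le u\alpha$ controls Type I error at level $u$ given publication. The list may mix true and false nulls. If all are true, $p/\alpha$ is selectively dominant. The proof is short. It also extends the family-wise error guarantee of Sood's closed test for winners to these correlated tests.

\medskip
\noindent\textbf{Non-Gaussian data and arbitrarily many analyses} (\Cref{sec:t})\textbf{:} The same error guarantee holds asymptotically for two-sided $t$-tests on independent observations, for every $u\le0.15$. We assume only that the null analyses individually satisfy Lindeberg's condition, uniformly over the list. There is no growth, entropy or covariance condition. If no single observation dominates the reported test, every $u\in(0,1)$ is allowed.

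\medskip
\noindent\textbf{Confidence bounds for the reported effect} (\Cref{sec:lcb})\textbf{:} For jointly Gaussian estimates with known variances, the usual truncated normal lower confidence bound (LCB) remains valid after a one-sided search with non-negative correlations. Under arbitrary means and correlations its error can be inflated. We bound the inflation factor by $\log(e/u)$ and show that its worst case has exact order $\sqrt{\log(1/u)/\log\log(1/u)}$.

\subsection{Related work}

Dividing by the selection threshold appears in \citet{Simonsohn}, \citet{Zhao} and \citet{Hung}, and corrected confidence bounds appear in \citet{Fithian} and \citet{AK}. \citet{Hung} explicitly leave p-hacking outside their model. \citet{Simonsohn} support the pile-up near $\alpha$ by an informal argument and by simulation.

The closest formal results that we know of are due to \citet{EKW}, from whom we take the term ``threshold''. They compute p-curves for searches over two or three one-sided Gaussian tests, and show that the null curve increases on $(0,\alpha)$ for two positively correlated specifications. \citet{Biau} considers threshold stopping for independent Gaussian candidates. \citet{MM} obtain robust critical values from a model of the researcher's resources, and \citet{GVW} correct p-values using an automated analyst's selection probabilities. We use neither kind of information.

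Asymptotic validity of truncated Gaussian inference is known in fixed dimension \citep{TRTW}, and in growing dimension under conditions on the selection event \citep{Tian}. Gaussian approximations for maxima likewise limit the number of statistics \citep{CCK}. Our \Cref{thm:t} has no such limit, but it conditions only on publication, and not on which analysis was reported.

The monotonicity behind \Cref{thm:gauss} is due to \citet{Anderson}, and \citet{Sidak} used it in the same way to prove his product inequality. \Cref{lem:cells} is in the spirit of small-set expansion \citep{ODonnell}, although it does not use hypercontractivity. \Cref{thm:lcb} parallels work on how much dependence can inflate the false discovery rate \citep{Su,Lei}, and the function $u\log(e/u)$ also appears in \citet{Su}.

\section{Threshold p-hacking with Gaussian tests}
\label{sec:gauss}

In this section we define the model and treat the Gaussian case. We write $\bPhi=1-\Phi$, and $z_q$ for the $q$ quantile of a standard normal.

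\subsection{Validity of the correction}

\begin{definition}[Threshold search]
An analyst has p-values $p_1,\dots,p_n$ for the nulls $H_{0,1},\dots,H_{0,n}$, listed in a fixed order. They report analysis $T=\min\{k:p_k\le\alpha\}$, and report nothing if $T=\infty$. Let $S=I(T<\infty)$. The reader's selective error at level $u$ is
\[
\Err(u)=P(H_{0,T}\text{ is true and }p_T\le u\alpha\mid S=1),
\]
which we take to be zero if $P(S=1)=0$.
\end{definition}

The analyses may differ in their outcomes, covariates, subgroups or sample sizes, so optional stopping on a fixed schedule is included. The reader knows $\alpha$ and $p_T$, but need not know $n$, $T$ or the dependence among the p-values.

\begin{theorem}[Gaussian tests]
\label{thm:gauss}
Suppose that for each true null, $p_k$ is the upper-tail $\chi^2_{\nu_k}$ p-value of $\|X_k\|^2$, where $X_k\sim N(0,I_{\nu_k})$ and these $X_k$ are jointly Gaussian. The remaining p-values are arbitrary. Then $\Err(u)\le u$ for all $\alpha,u\in(0,1)$. If every null is true, then $p_T/\alpha$ has a non-decreasing density given $S=1$.
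\end{theorem}

Two-sided $z$-tests are the case $\nu_k=1$. The bound is attained by a list with one true null and nothing else. So no hidden list is worse for the reader than plain publication bias.

\begin{proof}
Suppose first that every null is true, and fix $k$. Write $(X_j)_{j<k}=BX_k+R$, where $B$ is a matrix and $R$ is centered Gaussian and independent of $X_k$. The earlier tests all fail exactly when $(X_j)_{j<k}$ lies in a symmetric convex set $K$. For each unit vector $\theta$, Anderson's theorem says that $P(rB\theta+R\in K)$ is non-increasing in $r\ge0$. The direction of $X_k$ is independent of its length, so $P(T\ge k\mid p_k=x)$ is non-decreasing in $x$. Summing over $k$ gives the density of $p_T$ on $[0,\alpha]$, up to normalization. Both claims follow.

In general, let $T_0$ be the first significant true null. If a true null is reported then $T=T_0$, and if $T_0<\infty$ then $S=1$. Applying the first case to the list of true nulls gives
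\[
P(H_{0,T}\text{ is true},\ p_T\le u\alpha)\le uP(T_0<\infty)\le uP(S=1).\qedhere
\]
\end{proof}

\subsection{Consequences and limits}

\begin{example}[Combining an original study with its replication]
In the setting of \Cref{thm:gauss}, let $p_R$ be a replication p-value that is valid for $H_{0,T}$ given the original data. Put $q=p_T/\alpha$ if $H_{0,T}$ is true, and $q=1$ otherwise. Given $S=1$, the variable $q$ stochastically dominates a uniform. Hence, for $t\in(0,1)$,
\[
P(H_{0,T}\text{ is true},\ p_R\,p_T/\alpha\le t\mid S=1)\le E[\min(1,t/q)\mid S=1]\le t\log(e/t).
\]
This is the calibration used by Fisher's combination test. The meta-analysis in Section 5.1 of \citet{Sood} is therefore valid after such a search.
\end{example}

An analyst may instead report the smallest p-value. Dividing by $\alpha$ is then not enough, but dividing by the runner-up is. The next result is known for independent p-values \citep{Sood}; see also \citet{GS}. Unlike the independent case, we do not claim validity conditional on the winning index.

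\begin{corollary}[Testing winners under unknown correlation]
Under the distributional assumptions of \Cref{thm:gauss}, set $p_{(n+1)}=1$ and reject $H_{0,(k)}$ when $p_{(j)}\le\alpha p_{(j+1)}$ for all $j\le k$. The family-wise error rate is at most $\alpha$.
\end{corollary}

\begin{proof}
For a true null $k$, let $q_k$ be the smallest of the other null p-values, or $1$ if there are none. If any true null is rejected, the first one satisfies $p_k\le\alpha q_k$. As above, $F_k(x,t)=P(q_k>t\mid p_k=x)$ is non-decreasing in $x$. So for $u\in(\alpha,1)$,
\[
P(p_k<uq_k)=u\int_0^1F_k(ut,t)\,dt\le u\int_0^1F_k(t,t)\,dt=uP(p_k<q_k).
\]
The events $\{p_k<q_k\}$ are disjoint. Sum over $k$ and let $u\downarrow\alpha$.
\end{proof}

\begin{example}[A data-dependent list can defeat the correction]
\label{exm:adaptive}
Let $g_0,\dots,g_M$ be independent standard normals. The analyst tests $g_0$, and then $\sqrt{1-\epsilon^2}\,g_0+\epsilon g_k$ for $k=1,\dots,M$. For small $\epsilon$ these tests all fail with probability close to $1-\alpha$, yet they reveal every $g_k$. The analyst next tests the $g_k$ of largest magnitude. For large $M$, its p-value is below $u\alpha$ with probability close to one.
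\end{example}

\section{Non-Gaussian data and arbitrarily many analyses}
\label{sec:t}

For each $N$, we observe independent data $\xi_1,\dots,\xi_N$, and the analyst has a finite list of analyses. The distributions and the list may change arbitrarily with $N$. Each true null $k$ has scores $Y_{ks}=f_{ks}(\xi_s)$ with mean zero, and a self-normalized statistic
\[
X_k=\frac{A_k}{\sqrt{V_k}},\qquad A_k=\sum_{s=1}^NY_{ks},\qquad V_k=\sum_{s=1}^NY_{ks}^2,
\]
where $0/0=0$. We assume that the total variance is positive and finite, and rescale so that $\sum_sEY_{ks}^2=1$. This leaves $X_k$ unchanged. Our conditions, in which the maxima run over true nulls, are
\begin{align}
&\max_k\sum_{s}E\big[Y_{ks}^2I(|Y_{ks}|>\epsilon)\big]\to0\quad\text{for every }\epsilon>0,\label{eq:lind}\\
&\max_k\big|p_k-2\bPhi(|X_k|)\big|\to0\quad\text{in probability.}\label{eq:pval}
\end{align}
The maximum in \eqref{eq:lind} is outside the expectation, so this condition concerns one analysis at a time. Condition \eqref{eq:pval} is trivial for normal p-values. It also holds for one-sample Student p-values, which are functions of $|X_k|$ that converge uniformly to $2\bPhi(|X_k|)$ as the sample size grows.

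\begin{theorem}[Validity without a complexity condition]
\label{thm:t}
Assume \eqref{eq:lind} and \eqref{eq:pval}, and let the p-values of false nulls be arbitrary. Then, whatever the length of the list,
\[
\limsup_{N\to\infty}\Err(u)\le u\qquad\text{for all }\alpha\in(0,1)\text{ and }u\in(0,0.15].
\]
The same holds for all $u\in(0,1)$ if, in addition, $\max_sY_{Ts}^2/V_T\to0$ in probability. Here the ratio is taken to be zero unless a true null is reported.
\end{theorem}

In particular, the $\alpha^2$ rule is asymptotically valid for every $\alpha\le0.15$. We have not tried to optimize this constant. The full proof is in \Cref{sec:t_proof}.

\begin{proof}[Proof sketch]
Let $B_k$ be the event that analysis $k$ is reported and clears the threshold by the reader's margin. On $B_k$, analysis $k$ usually stays significant when a small random block of the data is resampled. The new data then cannot lie in $B_l$ for any $l>k$. By exchangeability, they rarely lie in $B_l$ for any $l<k$ either. We show that disjoint events which are stable in this sense put nearly all of their mass on boundedly many indices. Deleting all other analyses from the list only enlarges the remaining $B_k$. For this short list, the ordinary central limit theorem and \Cref{thm:gauss} apply. A separate argument handles reported analyses whose sample variance is far too small.
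\end{proof}

\begin{example}[Searching over outcomes and transformations]
Let the $\xi_s$ be i.i.d., and let analysis $k$ be the two-sided Student test of $Ef_k(\xi_1)=0$. If the standardized third absolute moments of the null $f_k(\xi_1)$ are bounded, then \eqref{eq:lind} holds. The $\alpha^2$ rule with $\alpha=0.05$ is then asymptotically valid for a list of length $2$, $2^N$ or $2^{2^N}$.
\end{example}

\begin{example}[Blinded preprocessing in an experiment]
Let $\xi_s\in\{-1,1\}$ be independent fair treatment assignments, and suppose that treatment has no effect on any outcome. Condition on all outcomes and covariates. Analysis $k$ uses scores proportional to $\xi_sr_{ks}$ and a normal p-value. The residuals $r_{ks}$, and the order of the list, may come from any regression, outlier rule or learning algorithm that does not see the assignments. If $\max_{k,s}r_{ks}^2/\sum_tr_{kt}^2\to0$, then \Cref{thm:t} applies for every $u$.
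\end{example}

\section{Confidence bounds for the reported effect}
\label{sec:lcb}

Readers also want to know how large the reported effect is. Let $X\sim N(\mu,\Sigma)$ with $\Sigma_{kk}=1$, and let $T$ now be the first $k$ with $X_k\ge c_k$, for fixed thresholds $c_k$. Again $S=I(T<\infty)$. A two-sided search corresponds to the list $X_1,-X_1,X_2,-X_2,\dots$, and then $\mu_T$ is the effect in the reported direction. A reader who corrects only for publication bias uses the LCB
\begin{equation}
\label{eq:lcb}
\left\{\mu_0:\frac{\bPhi(X_T-\mu_0)}{\bPhi(c_T-\mu_0)}>u\right\}.
\end{equation}
Let $G(u)$ be the supremum, over all $n$, $\mu$, $\Sigma$ and thresholds, of the probability that \eqref{eq:lcb} misses $\mu_T$ given $S=1$.

The symmetry used in \Cref{thm:gauss} is no longer available, and the failure of earlier analyses can push the reported estimate upward. The next theorem determines how much damage this can do.

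\begin{theorem}[Worst-case miscoverage]
\label{thm:lcb}
In the setting above:
\begin{enumerate}
\item[(a)] If all entries of $\Sigma$ are non-negative, then \eqref{eq:lcb} misses $\mu_T$ with probability at most $u$ given $T=k$, for every $k$.
\item[(b)] For every $u\in(0,1)$, we have $G(u)\le u\log(e/u)$.
\item[(c)] There is a universal constant $C$ such that, for all sufficiently small $u$,
\[
\frac uC\sqrt{\frac{\log(1/u)}{\log\log(1/u)}}\le G(u)\le Cu\sqrt{\frac{\log(1/u)}{\log\log(1/u)}}.
\]
\end{enumerate}
\end{theorem}

By (b), taking $u=0.0087$ gives a $95\%$ LCB after every Gaussian threshold search. By (c), no fixed rescaling of $u$ works at all levels, although the necessary factor grows extremely slowly. The worst order is attained by weakly negatively correlated analyses that each have power one half. The matching upper bound comes from showing that any bad list must contain a similar configuration. The proof is in \Cref{sec:lcb_proof}.

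\begin{thebibliography}{99}
\bibitem[Anderson(1955)]{Anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem[Andrews and Kasy(2019)]{AK} I.~Andrews and M.~Kasy. Identification of and correction for publication bias. \emph{Amer. Econ. Rev.}, 109, 2019.
\bibitem[Biau(2026)]{Biau} G.~Biau. The random analyst. arXiv:2611.21081, 2026.
\bibitem[Chernozhukov et~al.(2013)]{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Elliott et~al.(2022)]{EKW} G.~Elliott, N.~Kudrin and K.~W\"uthrich. The power of tests for detecting $p$-hacking. arXiv:2205.07950, 2022.
\bibitem[Fithian et~al.(2014)]{Fithian} W.~Fithian, D.~Sun and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
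\bibitem[Goeman and Solari(2022)]{GS} J.~Goeman and A.~Solari. On selecting and conditioning in multiple testing and selective inference. arXiv:2207.13480, 2022.
\bibitem[Gunsilius et~al.(2026)]{GVW} F.~Gunsilius, D.~Van Dijcke and K.~W\"uthrich. Inference after coding agents. arXiv:2611.23174, 2026.
\bibitem[Hung and Fithian(2020)]{Hung} K.~Hung and W.~Fithian. Statistical methods for replicability assessment. \emph{Ann. Appl. Stat.}, 14, 2020.
\bibitem[Lei(2026)]{Lei} L.~Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812, 2026.
\bibitem[McCloskey and Michaillat(2022)]{MM} A.~McCloskey and P.~Michaillat. Incentive-compatible critical values. CEPR Discussion Paper 16942, 2022.
\bibitem[O'Donnell(2014)]{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pr\'ekopa(1973)]{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
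\bibitem[\v{S}id\'ak(1967)]{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Simonsohn et~al.(2014)]{Simonsohn} U.~Simonsohn, L.~Nelson and J.~Simmons. P-curve: A key to the file-drawer. \emph{J. Exp. Psychol. Gen.}, 143, 2014.
\bibitem[Sood(2024)]{Sood} A.~Sood. Selective inference is easier with p-values. arXiv:2411.13764, 2024.
\bibitem[Su(2018)]{Su} W.~Su. The FDR-linking theorem. arXiv:1812.08965, 2018.
\bibitem[Tian and Taylor(2017)]{Tian} X.~Tian and J.~Taylor. Asymptotics of selective inference. \emph{Scand. J. Stat.}, 44, 2017.
\bibitem[Tibshirani et~al.(2018)]{TRTW} R.~J. Tibshirani, A.~Rinaldo, R.~Tibshirani and L.~Wasserman. Uniform asymptotic inference and the bootstrap after model selection. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Zhao et~al.(2019)]{Zhao} Q.~Zhao, D.~Small and W.~Su. Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
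\end{thebibliography}

\appendix

\section{Proof of \Cref{thm:t}}
\label{sec:t_proof}

We use the Lindeberg--Feller theorem in the following form. Consider a row-wise independent array of centered vectors of fixed dimension that satisfies Lindeberg's condition and whose total covariance tends to $\Gamma$. The row sums converge in law to $N(0,\Gamma)$. The coordinatewise sums of squares converge in probability to the diagonal of $\Gamma$, and the largest summand tends to zero in probability.

\subsection{Two lemmas}

Fix an integer $m\ge2$. Let $\xi'$ be an independent copy of $\xi=(\xi_1,\dots,\xi_N)$. Independently, let $J_1,\dots,J_N$ be i.i.d.\ uniform on $\{1,\dots,m\}$, and call $\{s:J_s=i\}$ block $i$. Let $\xi^*$ agree with $\xi'$ on block $1$ and with $\xi$ elsewhere. Given $J$ and the coordinates outside block $1$, the vectors $\xi$ and $\xi^*$ are i.i.d.

\begin{lemma}[Stable families contain a large set]
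\label{lem:cells}
Let $B_k$ be finitely many disjoint sets with $P(\xi\in\bigcup_kB_k)\ge\beta>0$. Suppose that
\[
\eta:=P(\xi\in B_k,\ \xi^*\in B_l\text{ for some }k\ne l)\le\frac{\beta^2}{16m^2}.
\]
Then $\max_kP(\xi\in B_k)\ge\frac12\{\beta/(4m)\}^m$.
\end{lemma}

\begin{proof}
Let $B=\bigcup_kB_k$. By increasing $\beta$, we may assume that $P(\xi\in B)=\beta$. Let $\xi^i$ agree with $\xi'$ on blocks $1,\dots,i$ and with $\xi$ elsewhere, so that $\xi^0=\xi$ and $\xi^m=\xi'$. Put $h_i=P(\xi^i\in B\mid J,\xi^{i-1})$. This is also the probability that $\xi^{i-1}\in B$ given $J$ and the coordinates of $\xi^{i-1}$ outside block $i$. Define $Q$ by
\[
\frac{dQ}{dP}=\frac{I(\xi^0\in B)}{\beta}\prod_{i=1}^m\frac{I(\xi^i\in B)}{h_i}.
\]
Under $Q$ and given $J$, the path starts from $P(\cdot\mid B)$ and redraws one block at a time conditionally on staying in $B$. These Gibbs updates preserve $P(\cdot\mid B)$. Hence $(J,\xi^{i-1},\xi^i)$ has density $I(\xi^{i-1},\xi^i\in B)/(\beta h_i)$ relative to its law under $P$.

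Set $t=\beta/(4m)$. For each $i$,
\begin{align*}
Q(h_i\le t)=\frac{E[h_iI(h_i\le t)]}{\beta}&\le\frac1{4m},\\
Q(h_i>t,\text{ and }\xi^{i-1},\xi^i\text{ lie in different }B_k)\le\frac{\eta}{\beta t}&\le\frac1{4m}.
\end{align*}
So with $Q$-probability at least $1/2$, every $h_i$ exceeds $t$ and the path stays in a single $B_k$. On this event $dQ/dP\le\beta^{-1}t^{-m}$, so its $P$-probability is at least $\beta t^m/2$. Under $P$ the endpoints of the path are independent. Therefore
\[
\beta t^m/2\le\sum_kP(\xi\in B_k)^2\le\beta\max_kP(\xi\in B_k).\qedhere
\]
\end{proof}

The next lemma has one case for each assertion of the theorem. Fix $d>c>0$. In \emph{Case 1} we assume $d^2>c^2+2$ and set $\delta=(d-\sqrt{c^2+2})/3$. In \emph{Case 2} we set $\delta=(d-c)/3$. In both cases $\epsilon=\delta/3$.

\begin{lemma}[Significance survives deletion]
\label{lem:delete}
Let $y\in\mathbb R^N$ have $\|y\|=1$ and $\sum_sy_s\ge d$. In Case 2, suppose also that $\max_s|y_s|\le\epsilon$. There is a constant $C=C(c,d)$ such that, for $m\ge(d+1/\epsilon)/\delta$, with probability at least $1-Cm^{-3}$,
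\[
\sum_{J_s\ne1}y_s\ge c\Big(\sum_{J_s\ne1}y_s^2\Big)^{1/2}+\delta.
\]
\end{lemma}

\begin{proof}
Call a coordinate large if $|y_s|>\epsilon$. There are at most $\epsilon^{-2}$ large coordinates, and their absolute values sum to at most $1/\epsilon$. The probability that block $1$ contains three or more of them is at most $\epsilon^{-6}m^{-3}$.

Let $a=\sum_sy_s$. The sum of the other coordinates in block $1$ has mean at most $(a+1/\epsilon)/m$ and variance at most $1/m$, and its centered summands are bounded by $\epsilon$. By Bennett's inequality, it exceeds its mean by $\delta$ with probability at most $\{e/(m\epsilon\delta)\}^{\delta/\epsilon}=O(m^{-3})$.

Suppose that neither event occurs, and let $\omega$ be the sum of squares of the large coordinates in block $1$. Then
\[
\sum_{J_s\ne1}y_s-c\Big(\sum_{J_s\ne1}y_s^2\Big)^{1/2}\ge d-2\delta-\sqrt{2\omega}-c\sqrt{1-\omega}.
\]
In Case 1, Cauchy--Schwarz gives $\sqrt{2\omega}+c\sqrt{1-\omega}\le\sqrt{c^2+2}=d-3\delta$. In Case 2, $\omega=0$ and $c=d-3\delta$.
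\end{proof}

\subsection{Reduction to fixed thresholds}

We may assume that there is a true null, since otherwise the error is zero. Then $P(S=1)\ge\alpha-o(1)$.

Choose $c>z_{1-\alpha/2}$ and $d<z_{1-u\alpha/2}$ close to these quantiles. The survival function of $\chi^2_1$ is log-convex, so
\[
P(\chi^2_1>x+2)\ge P(\chi^2_1>2)P(\chi^2_1>x)>0.157\,P(\chi^2_1>x)\qquad\text{for }x\ge0.
\]
Thus for $u\le0.15$ we can arrange to be in Case 1. For the second assertion of the theorem we use Case 2.

From now on we list only the true nulls. Let $\tau$ be the first $k$ with $|X_k|\ge c$, and define
\[
B_k=\{\tau=k,\ |X_k|\ge d\},\qquad B=\textstyle\bigcup_kB_k.
\]
In Case 2, we also require $\max_sY_{ks}^2\le\epsilon^2V_k$ in the definition of $B_k$. By \eqref{eq:pval}, outside an event of vanishing probability, a false rejection by the reader implies that $T$ is the analysis $\tau$ and that $B$ occurs. Likewise $\tau<\infty$ implies $S=1$. Since $\bPhi(d)/\bPhi(c)$ can be made arbitrarily close to $u$, it suffices to prove
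\begin{equation}
\label{eq:goal}
\limsup_{N\to\infty}\left\{P(B)-\frac{\bPhi(d)}{\bPhi(c)}P(\tau<\infty)\right\}\le0.
\end{equation}

Write $A_k'$ and $V_k'$ for the sum and the sum of squares of $f_{ks}(\xi_s')$ over block $1$. For fixed $m$, Lindeberg--Feller gives
\begin{equation}
\label{eq:fresh}
\sqrt m\,A_k'\Rightarrow N(0,1),\qquad mV_k'\to1\text{ in probability},
\end{equation}
along every sequence $k=k_N$. The convergence is therefore uniform in $k$. Since $(\xi',J)$ is independent of $\xi$, we may apply it conditionally on $\xi$ with $k=\tau(\xi)$. We also apply \Cref{lem:delete} conditionally on $\xi\in B_k$, with $y_s=\operatorname{sign}(A_k)Y_{ks}/\sqrt{V_k}$.

Fix $\beta\in(0,1)$ for the rest of the proof.

\subsection{The reported variance is not too small}

We claim that there is a $\kappa>0$ such that
\begin{equation}
\label{eq:collapse}
P(B,\ V_\tau<\kappa)<\beta\quad\text{for all large }N.
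\end{equation}

We first choose constants. Take $R$ so large that any $R$ jointly Gaussian standard normals with pairwise correlations at most $0.98$ are all below $c$ with probability less than $\beta/2$. This is possible because, by Slepian's inequality, the probability is largest when all correlations equal $0.98$, and it then tends to zero with $R$. Put
\[
\beta'=\beta/(4R),\qquad a=\beta'\,\bPhi(3M)/2,
\]
where $M\ge\max(2,\sqrt2c)$ is so large that $2\bPhi(5M)<a^2/4$. Such an $M$ exists because $5^2>2\cdot3^2$. Finally, take $m\ge\max(4,2/\beta')$ large enough that \Cref{lem:delete} applies and $Cm^{-3}<a^2/4$. Set $\kappa=1/(2m)$.

Suppose that \eqref{eq:collapse} fails along a subsequence, and work along it.

\medskip
\noindent\textbf{Finding a reference analysis.} Define the pseudometric $D(j,k)^2=E(A_j-A_k)^2$. Let $k^*$ be the last index with $P(\tau\ge k^*)\ge\beta/2$, so that $P(k^*<\tau<\infty)\le\beta/2$. For large $N$, no $R$ of the indices below $k^*$ can be pairwise more than $1/5$ apart. Otherwise their correlations would be at most $0.98$, and Lindeberg--Feller along a further subsequence would contradict $P(\tau\ge k^*)\ge\beta/2$.

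The indices up to $k^*$ are thus covered by $R$ balls of radius $1/5$. By the pigeonhole principle, after changing the sign of every score if necessary, there is an index $o=o_N$ for which the event
\[
E=B\cap\{V_\tau<\kappa,\ D(\tau,o)\le1/5,\ A_\tau>0\}
\]
has probability at least $\beta'$.

\medskip
\noindent\textbf{Making the resampled block favorable.} Let $W=\sqrt m\sum_{J_s=1}Y_{os}$ and $F=E\cap\{W\ge2M\}$. Given $\xi$, the variable $W$ is a sum of independent terms, with total mean $A_o/\sqrt m$ and total variance $(1-1/m)V_o$. Since $V_o\to1$ and $\max_s|Y_{os}|\to0$ in probability, it is conditionally asymptotically normal. By Chebyshev's inequality, its conditional mean is at least $-1$ outside an event of probability $1/m\le\beta'/2$. As $(2M+1)/\sqrt{3/4}\le3M$, we obtain $\liminf P(F)\ge a$.

Let $F^*$ and $\tau^*$ be the versions of $F$ and $\tau$ computed from $(\xi^*,J)$. Conditional independence and Jensen's inequality give $P(F\cap F^*)\ge P(F)^2$. By symmetry,
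\begin{equation}
\label{eq:pair}
\liminf P(F\cap F^*\cap\{\tau\le\tau^*\})\ge a^2/2.
\end{equation}
On the event in \eqref{eq:pair}, put $k=\tau$. We show that at least one of the following statements must fail:
\begin{enumerate}
\item[(i)] the conclusion of \Cref{lem:delete} holds for analysis $k$;
\item[(ii)] $\sqrt m\,|A_k'-A_o'|\le M$;
\item[(iii)] $1/2\le mV_k'\le2$.
\end{enumerate}
Suppose that all three hold. On $F^*$ we have $\sqrt mA_o'\ge2M$, so (ii) and (iii) give $A_k'\ge M/\sqrt m\ge c\sqrt{V_k'}$. Adding (i) and using $\sqrt x+\sqrt y\ge\sqrt{x+y}$ gives $X_k(\xi^*)\ge c$. Hence $\tau^*\le k$, and so $\tau^*=k$. But $V_k(\xi^*)\ge V_k'\ge\kappa$, which contradicts $F^*$.

Given $\xi\in E$, statement (i) fails with probability at most $Cm^{-3}$, and (iii) fails with probability $o(1)$. The variable $\sqrt m(A_k'-A_o')$ is a centered Lindeberg sum with variance $D(k,o)^2\le1/25$, so (ii) fails with probability at most $2\bPhi(5M)+o(1)$. These bounds are uniform over $\xi\in E$, and their limiting sum is less than $a^2/2$. This contradicts \eqref{eq:pair} and proves \eqref{eq:collapse}.

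\subsection{Boundedly many analyses carry the error}

Keep $\kappa$ fixed, put $\tilde B_k=B_k\cap\{V_k\ge\kappa\}$, and let $m$ be free again. Suppose that $\xi\in\tilde B_k$ and $\xi^*\in\tilde B_l$ with $l>k$. Then $|X_k(\xi^*)|<c$. So either the conclusion of \Cref{lem:delete} fails, or
\[
|A_k'|+c\sqrt{V_k'}\ge\delta\sqrt\kappa.
\]
The case $l<k$ has the same probability by exchangeability. By \eqref{eq:fresh}, the quantity $\eta$ of \Cref{lem:cells} for the sets $\tilde B_k$ therefore satisfies
\[
\limsup_{N\to\infty}\eta\le2Cm^{-3}+4\bPhi(\delta\sqrt{\kappa m}-c).
\]
Fix $m$ so that the right-hand side is less than $\beta^2/(16m^2)$, and put $\pi=\frac12\{\beta/(4m)\}^m$. Let $\mathcal I$ be the set of indices with $P(\tilde B_k)\ge\pi$. It has at most $1/\pi$ elements. For large $N$, \Cref{lem:cells} applied to the sets outside $\mathcal I$ shows that their union has probability less than $\beta$.

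Let $\tau_{\mathcal I}$ be the first $k\in\mathcal I$ with $|X_k|\ge c$. On $B_k$ with $k\in\mathcal I$ we have $\tau_{\mathcal I}=k$. Together with \eqref{eq:collapse}, this gives
\[
P(B)\le2\beta+P(\tau_{\mathcal I}<\infty,\ |X_{\tau_{\mathcal I}}|\ge d).
\]
Every subsequence has a further subsequence along which $|\mathcal I|$ is constant and the covariance of $(A_k)_{k\in\mathcal I}$ converges. Along it, $(X_k)_{k\in\mathcal I}$ converges in law to a Gaussian vector with standard normal marginals. The boundaries of the relevant events have probability zero in the limit. So \Cref{thm:gauss} gives
\[
P(\tau_{\mathcal I}<\infty,\ |X_{\tau_{\mathcal I}}|\ge d)\le\frac{\bPhi(d)}{\bPhi(c)}P(\tau_{\mathcal I}<\infty)+o(1).
\]
Since $\tau_{\mathcal I}<\infty$ implies $\tau<\infty$, and $\beta$ is arbitrary, \eqref{eq:goal} follows. \qed

\section{Proof of \Cref{thm:lcb}}
\label{sec:lcb_proof}

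Write $X_k-\mu_k=Z_k=\ip{v_k}{g}$, where $g$ is a standard Gaussian vector and the $v_k$ are unit vectors. We identify a set $K$ with the event $\{g\in K\}$. Let $b_k=c_k-\mu_k$, and define $d_k>b_k$ by $\bPhi(d_k)=u\bPhi(b_k)$. Put
\[
K_k=\{Z_j<b_j\text{ for all }j<k\},\qquad\psi_k=P(K_k\mid Z_k\ge d_k),\qquad w_k=\bPhi(b_k)\psi_k.
\]
The probability that analysis $k$ is reported and its LCB misses is $uw_k$. We call $w_k$ the \emph{weight} of $k$. We also write $\gamma_k=P(K_k)$ and $\Delta_k=\gamma_k-\gamma_{k+1}=P(T=k)$.

For a convex set $K$ and a unit vector $v$, let $Z=\ip vg$, $g^\perp=g-Zv$ and
\[
\phi_K(x)=P(x+g^\perp\in K).
\]
Marginals of log-concave functions are log-concave \citep{Prekopa}, so $\phi_K$ is log-concave. Note that $\phi_K(zv)=P(K\mid Z=z)$.

\begin{lemma}
\label{lem:convex}
Let $K$ be convex with $P(K)=\gamma>0$.
\begin{enumerate}
\item[(i)] If $b\le d$, then $P(K\mid Z\ge b)\ge\min\{\gamma,P(K\mid Z\ge d)\}$.
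\item[(ii)] There is a $z_0$ with $|z_0|\le\sqrt{2\log(4/\gamma)}$ and $\phi_K(z_0v)\ge\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=P(K\mid Z\ge b)$. If (i) failed, the conditional mean of $\phi_K(Zv)$ would exceed $h$ on both $\{Z<b\}$ and $\{Z\ge d\}$, and would be below $h$ on $\{b\le Z<d\}$. This is impossible for a log-concave function. Part (ii) holds because the values of $Z$ outside the stated range have probability less than $\gamma/2$.
\end{proof}

\subsection{Parts (a) and (b), and the lower bound in (c)}

Whenever $w_k>0$, we have
\begin{equation}
\label{eq:weight}
w_k=\frac{\Delta_k\psi_k}{P(K_k\mid Z_k\ge b_k)}\le\Delta_k\max(1,\psi_k/\gamma_k),
\end{equation}
by \Cref{lem:convex}(i). With non-negative correlations, $P(K_k\mid Z_k=z)$ is non-increasing in $z$. Then $w_k\le\Delta_k$, which proves (a).

In general, \eqref{eq:weight} and the trivial bound $uw_k\le\Delta_k$ give $uw_k\le\Delta_k\min(1,u/\gamma_k)$. With $q=P(S=1)$, it follows that
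\begin{equation}
\label{eq:integral}
u\sum_kw_k\le\int_{1-q}^1\min(1,u/x)\,dx\le q\int_0^1\min(1,u/x)\,dx=qu\log(e/u).
\end{equation}
Both inequalities hold because the integrand is non-increasing. This proves (b).

For (c), put $L=\log(1/u)$ and $\Lambda=\sqrt{L/\log L}$. We assume that $L$ exceeds a large universal constant, and all implied constants below are universal. Since $\bPhi(d_k)\le u$, we always have $d_k\ge\sqrt L$.

For the lower bound, take $n=\lfloor\Lambda/\sqrt2\rfloor$ analyses with $b_k=0$ and all correlations equal to $-1/n$. For $z\ge\sqrt L$ and $j\ne k$,
\[
P(Z_j\ge0\mid Z_k=z)\le e^{-z^2/(2n^2)}\le1/L.
\]
So $\psi_k\ge1-n/L\ge1/2$ and $w_k\ge1/4$ for every $k$. Hence $G(u)\ge un/4$.

\subsection{The upper bound in (c)}

If $q\le1/2$, the first integral in \eqref{eq:integral} is at most $2uq$. It therefore suffices to prove that $\sum_kw_k=O(\Lambda)$ for every list. We use two standard facts about the normal tail. The hazard rate $\lambda=\Phi'/\bPhi$ is increasing, with $t\le\lambda(t)\le t+1$ for $t\ge0$. Also $L=\int_{b_k}^{d_k}\lambda$, so $d_k^2\le b_k^2+2L$ when $b_k\ge0$. When $k$ is fixed, we drop it from $b$, $d$, $v$ and $Z$.

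\medskip
\noindent\textbf{Step 1: three kinds of analyses have total weight $O(\Lambda)$.}
Those with $\gamma_k<u$ have total weight at most $1$, because $uw_k\le\Delta_k$.

Let $\psi_0=(L\log L)^{-1/2}$. By \eqref{eq:weight}, those with $\gamma_k\ge u$ and $\psi_k\le\psi_0$ have total weight at most $1+\psi_0(1+L)=O(\Lambda)$.

Now suppose that $\gamma_k\ge u$ and $b\ge3\sqrt L$. Then $d-b\le L/b\le\sqrt L/3$, and the point $z_0$ of \Cref{lem:convex}(ii) for $K_k$ has $|z_0|\le1.5\sqrt L$. For $x\ge0$, the point $b+x$ is a convex combination of $z_0$ and $d+x$ with coefficient at most $1/2$ on $z_0$. By log-concavity,
\[
\phi_{K_k}((b+x)v)\ge\sqrt{\gamma_k/2}\;\phi_{K_k}((d+x)v).
\]
Given $Z\ge t$, the excess $Z-t$ has density $\lambda(t)e^{-tx-x^2/2}$. The density for $t=d$ is at most twice that for $t=b$. So $\psi_k\le3\gamma_k^{-1/2}P(K_k\mid Z\ge b)$, and these analyses have total weight at most $3\int_0^1x^{-1/2}dx=6$.

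Every remaining analysis has $b<3\sqrt L$. Since $d$ increases with $b$ and $L\le(d-b)(d+1)$, it satisfies
\begin{equation}
\label{eq:remaining}
\psi_k>\psi_0,\qquad\sqrt L\le d\le\sqrt{11L},\qquad b\le\tfrac{11}{12}d.
\end{equation}

\medskip
\noindent\textbf{Step 2: splitting the rest into groups of small weight.}
For each $\psi\in\{1,\frac12,\frac14,\dots\}$ with $\psi>\psi_0$, consider the class of remaining analyses with $\psi/2<\psi_k\le\psi$. Split this class, in order, into consecutive groups. Close a group as soon as the probability that none of its members is significant falls below $\psi^2/300$. We show that each group has weight $O(\psi^{1/13})$.

Fix a member $k$, and let $K\supseteq K_k$ be the event that no earlier member of its group is significant. Then $\gamma=P(K)\ge\psi^2/300$, so there is a $z_0=O(\sqrt{\log L})$ with $\phi_K(z_0v)\ge\gamma/2$. There is also a $z_1\ge d$ with $\phi_K(z_1v)\ge\psi/2$. Each $x\in[\frac{11}{12}d,\frac{11}{12}d+1]$ is a convex combination of $z_0$ and $z_1$ with coefficient at least $1/13$ on $z_0$. Hence
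\[
\phi_K(xv)\ge\tfrac12\min\big(\gamma,\ \gamma^{1/13}\psi^{12/13}\big).
\]
This interval carries at least half of the law of $Z$ given $Z\ge\frac{11}{12}d$. By \Cref{lem:convex}(i) and \eqref{eq:remaining}, we get $P(K\mid Z\ge b)\ge\frac14\min(\gamma,\gamma^{1/13}\psi^{12/13})$. Therefore
\[
w_k\le\psi\bPhi(b)\le4P(K,\ Z\ge b)\big\{\psi/\gamma+(\psi/\gamma)^{1/13}\big\}.
\]
The factor $P(K,\ Z\ge b)$ is the amount by which $\gamma$ drops when $k$ joins the group. Comparing with an integral as before, the group has weight at most
\[
4\psi\{1+\log(300/\psi^2)\}+\tfrac{13}{3}\psi^{1/13}=O(\psi^{1/13}).
\]

\medskip
\noindent\textbf{Step 3: different groups point away from each other.}
Suppose that the class has $r+1$ non-empty groups. For $a\le r$, let $C_a$ be the event that no member of group $a$ is significant, and put $q_a=P(C_a)$. Then $0<q_a<\psi^2/300$, where positivity holds because a later analysis has $\psi_k>0$. The mean $m_a=E[g\mid C_a]$ satisfies
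\begin{equation}
\label{eq:tangent}
P(g+y\in C_a)\le q_ae^{\ip{m_a}{y}}\ \text{ for all }y,\qquad\|m_a\|^2\le2\log(1/q_a).
\end{equation}
The first bound holds because $\log P(g+y\in C_a)$ is concave in $y$, with gradient $m_a$ at zero. The second follows from Jensen's inequality, which gives $e^{\|m_a\|^2}\le E[e^{\ip{m_a}g}\mid C_a]\le e^{\|m_a\|^2/2}/q_a$.

Fix an analysis $k$ in a group after group $a$, so that $K_k\subseteq C_a$. Since $P(Z>d+1\mid Z\ge d)\le e^{-d}\le\psi/4$, there is a $z_1\in[d,d+1]$, not depending on $a$, for which
\[
E=\{z_1v+g^\perp\in K_k\}\quad\text{has}\quad P(E)\ge\psi/4.
\]
We show that $\ip{m_a}v>0$, considering two cases.

Suppose first that $\ell=\log(1/q_a)>3\log L$. A change of measure gives
\[
P(g+dv\in C_a)\ge P(C_a,\ Z\ge d)\,e^{d^2/2}\ge\tfrac\psi2\bPhi(d)e^{d^2/2}\ge L^{-2}.
\]
So \eqref{eq:tangent} gives $d\ip{m_a}v\ge\ell/3$, and then
\begin{equation}
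\label{eq:smallq}
\frac{\ip{m_a}v}{\|m_a\|}\ge\frac{\sqrt\ell}{3\sqrt2\,d}\ge\frac1{10\Lambda}.
\end{equation}

Suppose next that $q_a\ge L^{-3}$. We claim that, for $y\perp v$ with $\|y\|^2\le\log L$,
\begin{equation}
\label{eq:implication}
\phi_{C_a}(z_1v+y)\ge\psi/8\quad\Longrightarrow\quad\ip{m_a}{z_1v+y}>0.
\end{equation}
To see this, take $z_0=O(\sqrt{\log L})$ with $\phi_{C_a}(z_0v)\ge q_a/2$. For $t\in[0,1]$, put $\theta=t/(z_1-z_0)=O(L^{-1/2})$. Log-concavity gives
\[
\phi_{C_a}\big((z_1-t)v+(1-\theta)y\big)\ge(\psi/8)^{1-\theta}(q_a/2)^\theta\ge\psi/9.
\]
For $h\perp v$, a change of measure and Cauchy--Schwarz give $\phi_{C_a}(x+h)^2\le\phi_{C_a}(x)e^{\|h\|^2}$. Taking $h=-\theta y$ yields $\phi_{C_a}((z_1-t)v+y)\ge\psi^2/100$. Since $P(-1\le Z\le0)>1/3$, we get $P(g+z_1v+y\in C_a)>\psi^2/300>q_a$. Now \eqref{eq:tangent} proves \eqref{eq:implication}. Taking $y=0$ shows that $\ip{m_a}v>0$.

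We may therefore define unit vectors $e_a=m_a/\|m_a\|$ for $a\le r$. If $\ip y{v_j}\le0$ for every $j$ in group $a$, then $P(g+y\in C_a)\ge q_a$, so $\ip{e_a}y\ge0$ by \eqref{eq:tangent}. By Farkas' lemma and the triangle inequality,
\begin{equation}
\label{eq:cone}
-e_a=\sum_{j\in\text{group }a}t_jv_j,\qquad t_j\ge0,\qquad\sum_jt_j\ge1.
\end{equation}
Applying \eqref{eq:cone} to the later of two groups shows that $\ip{e_a}{e_{a'}}<0$ whenever $a\ne a'$.

\medskip
\noindent\textbf{Step 4: most of these inner products are at least of order $1/\Lambda$ in magnitude.}
Keep $k$, $z_1$ and $E$ as above. For each group $a$ before that of $k$, write $\rho_a=\ip{e_a}v>0$. Call $a$ \emph{exceptional} if $\rho_a<1/(100\Lambda)$. We show that at most $r_0=16L^{1/100}/\psi$ groups are exceptional.

By \eqref{eq:smallq}, an exceptional group has $q_a\ge L^{-3}$. Define
\[
y_a=-\frac{z_1\rho_a}{1-\rho_a^2}(e_a-\rho_av),\qquad R_a=\exp\big(\ip{y_a}g-\|y_a\|^2/2\big).
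\]
Then $y_a\perp v$, $\ip{e_a}{z_1v+y_a}=0$ and $\|y_a\|^2=z_1^2\rho_a^2/(1-\rho_a^2)\le(\log L)/100$. By \eqref{eq:implication},
\[
E[I_ER_a]=\phi_{K_k}(z_1v+y_a)\le\phi_{C_a}(z_1v+y_a)<\psi/8\le P(E)/2.
\]
Each $R_a$ has mean one and variance at most $L^{1/100}$. Distinct $R_a$ and $R_{a'}$ are negatively correlated, because $\ip{y_a}{y_{a'}}$ is a positive multiple of $\ip{e_a}{e_{a'}}-\rho_a\rho_{a'}<0$. If there are $r'$ exceptional groups, summing over them and applying Cauchy--Schwarz gives
\[
\frac{r'P(E)}2\le E\Big[I_E\sum_a(1-R_a)\Big]\le\sqrt{P(E)\,r'L^{1/100}}.
\]
So $r'\le4L^{1/100}/P(E)\le r_0$, as claimed.

\medskip
\noindent\textbf{Step 5: counting the groups.}
By \eqref{eq:cone} and Step 4, each $a'\le r$ satisfies $\sum_{a<a'}\ip{e_a}{e_{a'}}\le-(a'-1-r_0)/(100\Lambda)$. Hence
\[
0\le\Big\|\sum_{a=1}^re_a\Big\|^2\le r-\frac{r(r-1-2r_0)}{100\Lambda},
\]
and so $r\le1+2r_0+100\Lambda$. We multiply by the bound from Step 2 and sum over the dyadic values $\psi>\psi_0$. The analyses left after Step 1 have total weight
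\[
\sum_\psi O\big(\psi^{1/13}\Lambda+\psi^{-12/13}L^{1/100}\big)=O\big(\Lambda+(L\log L)^{6/13}L^{1/100}\big)=O(\Lambda),
\]
because $6/13+1/100<1/2$. Together with Step 1, this proves (c). \qed

\end{document}
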